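# A short proof of the Minty principle for invex vector optimization problems in Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider finitely many locally Lipschitz functions on an open invex subset of an Asplund space, all invex with respect to one skew mapping that satisfies Condition C. We give a short proof of the theorem of Chen and Huang that their Pareto minimizers are exactly the solutions of the Minty vector variational-like inequality for limiting subdifferentials. The proof chooses a dominating point that strictly improves as many objectives as possible, and then applies the definition of invexity twice at a single point. It uses no mean value theorem, and it does not need the original hypotheses of lower regularity and Condition A.

**Keywords** Minty vector variational-like inequality · Efficient solution · Invex function · Limiting subdifferential · Asplund space

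## 1 Introduction

Vector variational inequalities originate in the work of Giannessi [6], and one of their main uses is to describe the solutions of vector optimization problems. For differentiable convex objectives, the efficient solutions are characterized by an inequality of Minty type [7]. Variational-like inequalities serve the same purpose for the invex functions of Hanson [8].

This characterization was extended to pseudoconvex functions by Yang et al. [14] and to pseudoinvex functions by Yang and Yang [13]. Nonsmooth versions are due to Al-Homidan and Ansari [1] for the Clarke subdifferential and to Ansari and Lee [2] for Dini derivatives. Chen and Huang [3, Theorem 3.1] proved it for limiting subdifferentials in Asplund spaces. Related results were obtained by Oveisiha and Zafarani [11,12], and set-valued versions by Crespi et al. [4] and Crespi and Schrage [5].

The difficult implication starts from a dominated point and must produce one point at which all the subgradients have the right sign. The proof in [3] establishes preinvexity and applies a nonsmooth mean value theorem to each objective. This yields a different point for each objective. Monotonicity of the subdifferentials and a case analysis then transfer the resulting inequalities to a common point. To our knowledge this scheme goes back to [14] and is also that of [1,13]. The approach of [4] likewise rests on a mean value theorem, that of Diewert.

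In this paper we replace the scheme by one extremal choice: we take a dominating point that strictly improves the largest number of objectives. Every sufficiently short step towards it then violates the Minty inequality. This proves Theorem 3.1 of [3] in full, without assuming lower regularity or Condition A. The only result we quote is that a locally Lipschitz function on an Asplund space has a limiting subgradient at each point.

Two parts of the argument are standard. The easy implication is proved as in [3], and the averaging of two invexity inequalities is the computation by which Mohan and Neogy [9] obtain preinvexity. Choosing a solution of maximal support is also familiar from strict complementarity in linear programming, but we have not seen it applied to the Minty principle.

## 2 Preliminary results

Let $X$ be an Asplund space with dual $X^*$. Let $S\subseteq X$ be a nonempty open set that is invex with respect to (wrt) a mapping $\eta:S\times S\to X$, that is,

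$$x+t\eta(z,x)\in S\qquad\text{for all }x,z\in S,\ t\in[0,1].$$

For a locally Lipschitz function $g:S\to\mathbb R$, we write $\partial g(x)$ for the Mordukhovich limiting subdifferential. It consists of the weak* limits of sequences of Fréchet subgradients of $g$ at points $x_k\to x$; see [10]. The function $g$ is lower regular if its limiting and Fréchet subdifferentials coincide.

**Definition 2.1** The function $g$ is *invex* wrt $\eta$ on $S$ if

$$\langle\xi,\eta(x,y)\rangle\le g(x)-g(y)\qquad\text{for all }x,y\in S,\ \xi\in\partial g(y).$$

**Definition 2.2** The mapping $\eta$ is *skew* if $\eta(x,y)=-\eta(y,x)$ for all $x,y\in S$.

**Condition C** ([9]) For all $x,z\in S$ and $t\in[0,1]$, the point $y=x+t\eta(z,x)$ satisfies

$$\eta(x,y)=-t\,\eta(z,x),\qquad \eta(z,y)=(1-t)\,\eta(z,x).$$

Condition A, which is assumed in [3] but not here, requires that $g(x+\eta(z,x))\le g(z)$ for all $x,z\in S$.

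**Lemma 2.1** ([10, Corollary 2.25]) *If a function $g$ on an Asplund space is Lipschitz continuous near $x$, then $\partial g(x)\ne\emptyset$.*

Put $I=\{1,\dots,l\}$. For $a,b\in\mathbb R^l$, the relations $a\le b$ and $a<b$ are understood componentwise, and

$$a\prec b\quad\text{means}\quad a\le b\ \text{ and }\ a\ne b.$$

Thus $a\prec b$ if and only if $a-b\in-\mathbb R^l_+\setminus\{0\}$. Given $f=(f_1,\dots,f_l):S\to\mathbb R^l$, we consider the problem

$$\text{(VOP)}\qquad\text{Minimize } f(x)\quad\text{subject to } x\in S.$$

A point $\bar x\in S$ is an *efficient solution* if no $z\in S$ satisfies $f(z)\prec f(\bar x)$. It is a *weak efficient solution* if no $z\in S$ satisfies $f(z)<f(\bar x)$.

We abbreviate $\partial f(y)=\partial f_1(y)\times\dots\times\partial f_l(y)$. For $\xi\in\partial f(y)$ and $d\in X$, we set $\langle\xi,d\rangle=(\langle\xi_1,d\rangle,\dots,\langle\xi_l,d\rangle)$.

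## 3 Minty vector variational-like inequalities

In this notation, the Minty problem of [3] reads as follows.

**(MVVLIP)** Find $\bar x\in S$ such that no $y\in S$ and $\xi\in\partial f(y)$ satisfy $\langle\xi,\eta(y,\bar x)\rangle\prec0$.

**Theorem 3.1** *Let $S$ be a nonempty open subset of an Asplund space, invex wrt a skew mapping $\eta$ that satisfies Condition C. Let each $f_i:S\to\mathbb R$, $i\in I$, be locally Lipschitz and invex wrt $\eta$ on $S$. Then $\bar x\in S$ solves (MVVLIP) if and only if it is an efficient solution of (VOP).*

*Proof* By invexity and skewness, all $y\in S$ and $\xi\in\partial f(y)$ satisfy

$$f(y)-f(\bar x)\le-\langle\xi,\eta(\bar x,y)\rangle=\langle\xi,\eta(y,\bar x)\rangle.\tag{3.1}$$

Hence, if $\bar x$ does not solve (MVVLIP), it is not efficient.

Conversely, suppose that $\bar x$ is not efficient. Among the points $z\in S$ with $f(z)\prec f(\bar x)$, choose one for which the nonempty set

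$$J=\{i\in I: f_i(z)<f_i(\bar x)\}$$

has the most elements. Put $d=\eta(z,\bar x)$. By continuity, there is $t\in(0,1)$ so small that $y=\bar x+td\in S$ satisfies

$$f_i(z)<f_i(y)\qquad\text{for all } i\in J.\tag{3.2}$$

Take any $\xi\in\partial f(y)$, which exists by Lemma 2.1. Condition C gives $\eta(z,y)=(1-t)d$ and $\eta(\bar x,y)=-td$, so invexity at $y$ yields

$$(1-t)\langle\xi,d\rangle\le f(z)-f(y),\qquad -t\langle\xi,d\rangle\le f(\bar x)-f(y).\tag{3.3}$$

Adding these inequalities with weights $t$ and $1-t$, we get

$$f(y)\le tf(z)+(1-t)f(\bar x).$$

Thus $f(y)\le f(\bar x)$, with strict inequality at every index in $J$. By the choice of $z$, the inequality is strict at no other index, so

$$f_i(y)=f_i(\bar x)=f_i(z)\qquad\text{for all } i\notin J.$$

Together with (3.2), this says that $f(z)\prec f(y)$. The first inequality in (3.3) now gives $\langle\xi,d\rangle\prec0$. Since $\eta(y,\bar x)=-\eta(\bar x,y)=td$, the point $\bar x$ does not solve (MVVLIP). □

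**Remark 3.1** (i) Theorem 3.1 of [3] has the same conclusion, under the additional assumptions that each $f_i$ is lower regular and satisfies Condition A. It is therefore contained in the theorem above. Condition A in fact follows from the other hypotheses: with $t=1$, Condition C gives $\eta(z,x+\eta(z,x))=0$, and invexity at $x+\eta(z,x)$ gives the required inequality.

(ii) Condition C is used only in its defining form. We do not need the identity $\eta(\bar x+sd,\bar x+td)=(s-t)d$ for two arbitrary parameters, which [3, (3.10)] uses to compare the mean value points. See Zălinescu [15] for a discussion of that identity.

(iii) The extremal choice is what gives $f(z)\prec f(y)$. For example, let $S=(-2,2)$, $\eta(x,y)=x-y$, $f(x)=(-x,\,x^2-x)$ and $\bar x=0$. The point $z=1$ dominates $\bar x$, but $f(z)\prec f(y)$ fails for every $y\in(0,1)$. The point $z=1/2$ improves both objectives, and every $y\in(0,1/2)$ works.

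**Remark 3.2** The proof does not depend on the kind of subdifferential or on a topology. Let $X$ be any real vector space, and let $S\subseteq X$ be invex wrt a skew mapping $\eta$ that satisfies Condition C. Let $f_i:S\to\mathbb R$ be functions. In Definition 2.1 and in (MVVLIP), replace each $\partial f_i(y)$ by a nonempty set $T_i(y)$ of linear functionals on $X$. If every $f_i$ is invex in this sense, the equivalence in Theorem 3.1 still holds.

Indeed, continuity was used only to obtain (3.2). Fix $\zeta_i\in T_i(\bar x)$. Since $\eta(\bar x+td,\bar x)=td$, invexity at $\bar x$ gives

$$f_i(\bar x+td)\ge f_i(\bar x)+t\langle\zeta_i,d\rangle>f_i(z)$$

for all $i\in J$ and all small $t>0$. This covers, in particular, locally Lipschitz functions on an open invex subset of any Banach space that are invex in terms of the Clarke subdifferential. It does not cover the pseudoconvex and pseudoinvex results of [13,14], because (3.3) uses invexity itself.

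## 4 Weak Minty vector variational-like inequalities

The same argument applies to the weak problem.

**(WMVVLIP)** Find $\bar x\in S$ such that no $y\in S$ and $\xi\in\partial f(y)$ satisfy $\langle\xi,\eta(y,\bar x)\rangle<0$.

**Theorem 4.1** *Under the assumptions of Theorem 3.1, $\bar x\in S$ solves (WMVVLIP) if and only if it is a weak efficient solution of (VOP).*

*Proof* If $\langle\xi,\eta(y,\bar x)\rangle<0$ for some $y\in S$ and $\xi\in\partial f(y)$, then $f(y)<f(\bar x)$ by (3.1). Conversely, suppose that $f(z)<f(\bar x)$ for some $z\in S$. Choose $d,t,y,\xi$ as in the proof of Theorem 3.1, now with $J=I$. By (3.2) and the first inequality in (3.3), $\langle\xi,\eta(y,\bar x)\rangle=t\langle\xi,d\rangle<0$. □

**Remark 4.1** Theorem 4.1 is the part of [3, Theorem 4.2] that concerns the Minty inequality. The proof above obtains it without passing through the Stampacchia inequality or taking weak* limits.
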